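\documentclass[aps,12pt,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\ox}{\otimes}
\newcommand{\1}{\openone}
\newcommand{\mc}{\mathcal}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{Reliability Function of Catalytic Quantum Information Decoupling:\\
A Short Proof via a Tilted State}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Li and Yao bounded the reliability function of catalytic decoupling from above
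and below in terms of the sandwiched R\'enyi mutual information, for
finite-dimensional states and the purified distance. Their bounds meet up to a
critical cost rate. We give a short, self-contained proof of this theorem. For
the upper bound we tilt a single copy of the state and build a test from three
typical projections. This replaces smoothing, universal symmetric states,
pinching, additivity of the R\'enyi mutual information and the
G\"artner--Ellis theorem. For the lower bound we derive a convex-split lemma
from the inequalities of Bessel and H\"older.

The lower bound is proved at every rate. The upper bound, and the exact formula
up to the critical rate, are proved with the exception of one rate, half the
max-information. We show that both can fail there, so the original statement
also needs this exception.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}
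In \emph{quantum information decoupling}~\cite{HOW,ADHW}, one party holds the
$A$ part of a state $\rho_{RA}$ and tries to destroy its correlation with $R$
while discarding as few qubits as possible. In the \emph{catalytic}
version~\cite{MBDRC,ADJ}, the party may first adjoin an independent system in
any state. Suppose that $n$ copies are given and $nr$ qubits may be discarded.
The \emph{reliability function} is the best exponential rate at which the
error can decay with $n$.

Li and Yao~\cite[Theorem~8]{LY} showed that this function is governed by
\[
s\Big(r-\frac12 I_{1+s}(R:A)_\rho\Big),
\]
where $I_{1+s}$ is the sandwiched R\'enyi mutual information. Maximizing over
$0\le s\le1$ gives a lower bound, maximizing over $s\ge0$ gives an upper bound,
and the two agree up to a critical rate. The upper bound and the resulting
formula require $r\neq\frac12I_\infty(R:A)_\rho$, a restriction that is missing
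from~\cite{LY} and cannot be dropped (Remark~\ref{rem:endpoint}).

In this paper, we prove the theorem by a more elementary route. The main saving
is in the upper bound. There one needs a test that distinguishes
$\rho_{RA}^{\ox n}$ from $\rho_R^{\ox n}\ox\xi$ for \emph{every} state $\xi$ on
$A^n$, however correlated. We write such a test down. Let $\sigma$ be the
minimizer in the definition of $I_{1+s}$, put $\tau=\rho_R\ox\sigma$, and form
the tilted state
\[
\mu_{RA}\ \propto\
\big(\tau^{-\frac{s}{2(1+s)}}\rho_{RA}\,\tau^{-\frac{s}{2(1+s)}}\big)^{1+s}.
\]
The test is a product of typical projections for $\mu^{\ox n}$, and the only
probabilistic estimate needed is Chebyshev's inequality. Optimality of $\sigma$
forces $\mu_A=\sigma$, and this identity handles all $\xi$ at once. The same
test shows that $sI_{1+s}$ is convex and differentiable in $s$, so we need not
quote these properties. For the lower bound, we express the error of convex
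splitting through one bounded observable and split that observable into
orthogonal components. Our only inputs from quantum information theory are the
textbook facts (F1)--(F3) of Section~\ref{sec:preliminaries}.

\emph{Relation to previous works.}
The upper bound in~\cite{LY} goes through the smoothing of the max-information.
The optimization is restricted to symmetric states, which are dominated by a
universal one, and the state is pinched. The G\"artner--Ellis theorem is then
applied, using the regularization and differentiability results of Hayashi and
Tomamichel~\cite{HT}. The recent derivation of the underlying testing exponent
in~\cite[Theorem~8]{CGLQ} also uses universal states and pinching, together
with~\cite{MO}. Lin, Qiu and Zhang~\cite{LQZ} extend the decoupling theorem to
von Neumann algebras, again through a smoothing exponent. The testing exponent
itself, the equation $\mu_A=\sigma$, and the regularity of $sI_{1+s}$ are all
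due to~\cite{HT}. What we contribute is the direct construction and analysis of
the test. Tilting is Cram\'er's classical device, and tests made from typical
projections are familiar from proofs of the quantum Stein lemma~\cite{BS}. A
tilted state whose marginals are the optimizing states also appears in the work
of Cheng, Hirche and Tomamichel~\cite{CHT} on private communication.

For the lower bound we keep the protocol of~\cite{ADJ,MBDRC,LY} and change its
analysis. In~\cite{LY} the error is controlled by the relative entropy, using
operator monotonicity of the logarithm and pinching. Cheng, Gao, Hirche, Huang
and Liu~\cite{CGHHL} removed the pinching by means of an operator layer cake
theorem. Shteyner, Gangwar and Gour~\cite{SGG}, building on~\cite{Gour},
obtained a sharp sandwiched R\'enyi bound for convex splitting. At order two,
they also bound the purified distance by combining the Fuchs--Caves measurement
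with an exact quadratic identity, and this is the closest precedent for our
Lemma~\ref{lem:convex-split}. Related analyses in trace distance, based on
measurements and tests, are in~\cite{RT,Wilde}. The orthogonal components that
we use are the first-order terms of Hoeffding's decomposition~\cite{Hoeffding}.
Finally, the short passage from a decoupling scheme to an operator inequality
in Lemma~\ref{lem:converse} is standard; see~\cite{MBDRC,LY}.

Section~\ref{sec:preliminaries} fixes the notation and lists the facts that we
quote. Section~\ref{sec:results} defines the task and states the results, and
Section~\ref{sec:proof} contains the proofs. Section~\ref{sec:discussion}
closes with some comments and questions.

\section{Preliminaries}
\label{sec:preliminaries}
\subsection{Notation and basic properties}
All systems are finite-dimensional, $|A|$ is the dimension of $A$, and
$\mc S(A)$ is its set of states. The functions $\log$ and $\exp$ are to base
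two. Powers and logarithms of a positive semidefinite operator are taken on its
support. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the
Hilbert--Schmidt norm. A \emph{test} is an operator $T$ with $0\le T\le\1$. The
fidelity of two states is $F(\rho,\tau)=\tr|\sqrt\rho\sqrt\tau|$, and their
purified distance is $P=\sqrt{1-F^2}$. We use two standard facts.

\begin{itemize}
\item[(F1)] (Uhlmann~\cite{Uhlmann}.) Given states $\rho_{AB}$ and $\tau_A$,
some extension $\tau_{AB}$ satisfies
$P(\rho_{AB},\tau_{AB})=P(\rho_A,\tau_A)$. Moreover, $P$ does not increase
under quantum channels.
\item[(F2)] (Fuchs and Caves~\cite{FC}.) Any two states $\rho,\tau$ admit an
orthonormal basis $\{|x\rangle\}$ with
$F(\rho,\tau)=\sum_x\sqrt{\langle x|\rho|x\rangle\langle x|\tau|x\rangle}$.
(For singular states this follows from the invertible case by compactness.)
\end{itemize}

\subsection{Information divergences}
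For states with $\supp\rho\subseteq\supp\tau$ and $s>0$, put
\[
Q_{1+s}(\rho\|\tau)
:=\tr\big(\tau^{-\frac{s}{2(1+s)}}\rho\,\tau^{-\frac{s}{2(1+s)}}\big)^{1+s}
=\tr\big(\rho^{\frac12}\tau^{-\frac{s}{1+s}}\rho^{\frac12}\big)^{1+s}.
\]
If the support condition fails, put $Q_{1+s}=\infty$. The sandwiched R\'enyi
divergence~\cite{MDSFT,WWY} is $D_{1+s}:=\frac1s\log Q_{1+s}$, and the relative
entropy is $D(\rho\|\tau):=\tr\rho(\log\rho-\log\tau)$. Clearly $Q_{1+s}$ is
multiplicative under tensor products. We also use the following.

\begin{itemize}
\item[(F3)] (\cite{MDSFT,WWY}; see also~\cite{Beigi,FL}.) $Q_{1+s}$ does not
increase when both states are measured in an orthonormal basis, and
$D_{1+s}(\rho\|\tau)\to D(\rho\|\tau)$ as $s\searrow0$.
\end{itemize}

For a bipartite state $\rho=\rho_{RA}$ and $s>0$, define
\[
I_{1+s}(R:A)_\rho:=\min_{\sigma\in\mc S(A)}D_{1+s}(\rho\|\rho_R\ox\sigma),
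\qquad
\phi(s):=sI_{1+s}(R:A)_\rho .
\]
The minimum is attained, by lower semicontinuity. We set
$I_1(R:A)_\rho:=D(\rho\|\rho_R\ox\rho_A)$, $\phi(0):=0$, and
$I_\infty(R:A)_\rho:=\sup_{s>0}I_{1+s}(R:A)_\rho$. The last quantity is the
max-information, although we do not need this identification.

One form of H\"older's inequality will serve in both halves of the proof.

\begin{lemma}
\label{lem:holder}
Let $\rho,\tau$ be states with $\supp\rho\subseteq\supp\tau$, let $G$ be
Hermitian, and let $s>0$. Then
\[
|\tr\rho G|^{1+s}\le Q_{1+s}(\rho\|\tau)\,\big(\tr\tau|G|^{1+1/s}\big)^s .
\]
\end{lemma}

\begin{proof}
Let $g_x,p_x,q_x$ be the diagonal entries of $G,\rho,\tau$ in an eigenbasis of
$G$. Summing over the $x$ with $q_x>0$, H\"older's inequality gives
\[
\Big(\sum_xp_x|g_x|\Big)^{1+s}
\le\Big(\sum_xp_x^{1+s}q_x^{-s}\Big)\Big(\sum_xq_x|g_x|^{1+1/s}\Big)^s .
\]
By (F3), the first factor on the right is at most $Q_{1+s}(\rho\|\tau)$.
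\end{proof}

\section{Problem Statement and Main Results}
\label{sec:results}
\subsection{Catalytic quantum information decoupling}
A decoupling scheme adjoins a catalyst $A'$ in a state $\gamma_{A'}$, applies a
unitary $U:AA'\to KL$, keeps $K$ and removes $L$. The following definitions are
those of~\cite{LY}.

\begin{definition}
For $\rho_{RA}\in\mc S(RA)$ and $k\ge0$, the optimal error at cost $k$ is
\[
P^{\rm dec}_{R:A}(\rho_{RA},k):=\inf
P\big(\tr_L U(\rho_{RA}\ox\gamma_{A'})U^*,\ \rho_R\ox\omega_K\big),
\]
where the infimum runs over all schemes with $\log|L|\le k$ and all
$\omega_K\in\mc S(K)$. The reliability function at rate $r\ge0$ is
\begin{equation}
\label{eq:def-E}
E^{\rm dec}_{R:A}(\rho_{RA},r):=\limsup_{n\to\infty}
\frac{-1}{n}\log P^{\rm dec}_{R^n:A^n}(\rho_{RA}^{\ox n},nr).
\end{equation}
\end{definition}

\subsection{Main results}
We begin with a one-shot bound.

\begin{theorem}
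\label{thm:one-shot}
For $\rho_{RA}\in\mc S(RA)$, $\sigma\in\mc S(A)$, $d\in\mathbb N$ and
$0<s\le1$,
\[
P^{\rm dec}_{R:A}(\rho_{RA},\log d)\le2^{\frac{1-s}2}
\exp\Big\{-s\Big(\log d-\frac12D_{1+s}(\rho_{RA}\|\rho_R\ox\sigma)\Big)\Big\}.
\]
\end{theorem}

The theorem of Li and Yao involves the critical rate
$R_{\rm critical}:=\frac12\phi'(1)$. The existence of this derivative is
proved in Corollary~\ref{cor:convex}.

\begin{theorem}
\label{thm:main}
Let $\rho_{RA}\in\mc S(RA)$ and $r\ge0$. Then
\begin{equation}
\label{eq:lower}
E^{\rm dec}_{R:A}(\rho_{RA},r)\ge
\max_{0\le s\le1}\Big\{s\Big(r-\frac12I_{1+s}(R:A)_\rho\Big)\Big\}.
\end{equation}
If $r\ne\frac12I_\infty(R:A)_\rho$, then
\begin{equation}
\label{eq:upper}
E^{\rm dec}_{R:A}(\rho_{RA},r)\le
\sup_{s\ge0}\Big\{s\Big(r-\frac12I_{1+s}(R:A)_\rho\Big)\Big\}.
\end{equation}
If in addition $r\le R_{\rm critical}$, then equality holds in
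Eq.~\eqref{eq:lower}, and the limit superior in Eq.~\eqref{eq:def-E} is a
limit.
\end{theorem}

\begin{remark}
\label{rem:endpoint}
In~\cite{LY} the theorem is stated without the condition
$r\ne\frac12I_\infty$. The large-deviation argument given there treats only the
rates on either side of this value, and at the value itself the statement can
be false. Let $\rho_{RA}$ be a maximally entangled state of two qubits. With
$\theta=\frac s{1+s}$ and $\sigma$ invertible,
\[
Q_{1+s}(\rho\|\rho_R\ox\sigma)=\big(2^{\theta-1}\tr\sigma^{-\theta}\big)^{1+s}
\ge4^s,
\]
with equality at $\sigma=\1/2$. So $I_{1+s}=2$ for all $s$, and
$R_{\rm critical}=\frac12I_\infty=1$. At $r=1$ the right-hand sides of
Eqs.~\eqref{eq:lower} and~\eqref{eq:upper} vanish. But removing all of $A^n$
gives zero error, so $E^{\rm dec}_{R:A}(\rho_{RA},1)=\infty$.

Since $\phi$ is convex (Corollary~\ref{cor:convex}), we always have
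$R_{\rm critical}\le\frac12I_\infty$. The exception therefore affects the exact
formula only when these two rates coincide.
\end{remark}

\section{Proof of the Characterization of the Reliability Function}
\label{sec:proof}
Section~\ref{subsec:split} analyses convex splitting and
Section~\ref{subsec:tilt} constructs the tests. In Section~\ref{subsec:finish}
we apply both to decoupling. Throughout, $\rho$ stands for $\rho_{RA}$.

\subsection{A convex-split lemma}
\label{subsec:split}

\begin{lemma}
\label{lem:convex-split}
Let $\sigma\in\mc S(A)$, let $A_1,\dots,A_m$ be copies of $A$, and put
\[
\eta_i:=\rho_{RA_i}\ox\bigotimes_{j\ne i}\sigma_{A_j},\qquad
\eta:=\frac1m\sum_{i=1}^m\eta_i,\qquad
\Omega:=\rho_R\ox\sigma^{\ox m}.
\]
For $0<s\le1$ we have
$P(\eta,\Omega)^2\le2^{1-s}m^{-s}Q_{1+s}(\rho\|\rho_R\ox\sigma)$.
\end{lemma}

\begin{proof}
We may assume that $Q:=Q_{1+s}(\rho\|\rho_R\ox\sigma)$ is finite. Let $p_x,q_x$
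be the diagonal entries of $\eta,\Omega$ in the basis given by (F2). Omitting
the $x$ with $p_x=q_x=0$, define
\[
H:=\sum_x\frac{p_x-q_x}{p_x+q_x}|x\rangle\langle x|,\qquad
\delta:=\tr(\eta-\Omega)H=\sum_x\frac{(p_x-q_x)^2}{p_x+q_x}.
\]
Then $\|H\|\le1$ and $\tr\Omega H^2\le\delta$. Since
$p_x+q_x\le(\sqrt{p_x}+\sqrt{q_x})^2$, we also have
\[
\delta\ge\sum_x(\sqrt{p_x}-\sqrt{q_x})^2=2-2F(\eta,\Omega)\ge P(\eta,\Omega)^2 .
\]
It remains to bound $\delta$.

Give the operators on $RA_1\cdots A_m$ the semi-inner product
$\langle X,Y\rangle:=\tr\Omega X^*Y$, and let
$\EE_j(X):=\tr_{A_j}[\sigma_{A_j}X]\ox\1_{A_j}$. The maps $\EE_j$ are commuting,
positive, unital and idempotent. Because $\Omega$ is a product state, they are
self-adjoint for $\langle\cdot,\cdot\rangle$, as one sees on tensor products of
operators. Hence the maps $(\id-\EE_i)\prod_{j\ne i}\EE_j$, for $i=1,\dots,m$,
are mutually orthogonal projections. Let $G_i$ be the image of $H$ under the
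$i$th of them. It is a Hermitian operator on $RA_i$ with $\|G_i\|\le2$, and
Bessel's inequality gives
\begin{equation}
\label{eq:bessel}
\sum_i\tr(\rho_R\ox\sigma)G_i^2=\sum_i\langle G_i,G_i\rangle
\le\langle H,H\rangle\le\delta .
\end{equation}
The operator $\prod_j\EE_j(H)$ acts on $R$ alone, so
$\tr\rho\,G_i=\tr\eta_iH-\tr\Omega H$. Also
$|G_i|^{1+1/s}\le2^{1/s-1}G_i^2$, because $s\le1$. By Lemma~\ref{lem:holder},
the concavity of $x\mapsto x^{s/(1+s)}$ and Eq.~\eqref{eq:bessel},
\[
\delta=\frac1m\sum_i\tr\rho\,G_i
\le(2^{1-s}Q)^{\frac1{1+s}}\,\frac1m\sum_i\langle G_i,G_i\rangle^{\frac s{1+s}}
\le(2^{1-s}Q)^{\frac1{1+s}}\Big(\frac\delta m\Big)^{\frac s{1+s}}.
\]
Solving for $\delta$ gives $\delta\le2^{1-s}m^{-s}Q$.
\end{proof}

\subsection{Tests from a tilted state}
\label{subsec:tilt}
Fix $s\ge0$ and put $\theta:=\frac s{1+s}$. If $s>0$, let $\sigma$ attain the
minimum defining $I_{1+s}(R:A)_\rho$. If $s=0$, let $\sigma:=\rho_A$. In both
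cases $\tau:=\rho_R\ox\sigma$ satisfies $\supp\rho\subseteq\supp\tau$. Define
the \emph{tilted state}
\[
\mu_{RA}:=2^{-\phi(s)}\big(\tau^{-\theta/2}\rho\,\tau^{-\theta/2}\big)^{1+s}.
\]
It has unit trace and $\supp\mu\subseteq\supp\tau$. Inverting the definition,
and using $\frac1{1+s}=1-\theta$, we get
\begin{equation}
\label{eq:untilt}
\rho=2^{\frac{\phi(s)}{1+s}}\,\tau^{\theta/2}\mu^{1-\theta}\tau^{\theta/2}.
\end{equation}

\begin{lemma}
\label{lem:marginal}
The marginal $\mu_A$ equals $\sigma$.
\end{lemma}

\begin{proof}
For $s=0$ we have $\mu=\rho$, so let $s>0$. Both $\mu_A$ and $\sigma$ live on
$\supp\sigma$. For a Hermitian $H$ on this subspace and small real $t$, put
\[
B_t:=\sigma^{-\theta/2}(\1+tH)\sigma^{-\theta/2},\qquad
N_t:=\tr B_t^{-1/\theta},\qquad
\sigma_t:=B_t^{-1/\theta}/N_t .
\]
Then $\sigma_t$ is a state, $\sigma_0=\sigma$, and
$\sigma_t^{-\theta}=N_t^\theta B_t$. With $X:=\tau^{-\theta/2}\rho^{1/2}$, we
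therefore have
\begin{equation}
\label{eq:perturb}
Q_{1+s}(\rho\|\rho_R\ox\sigma_t)=N_t^{\,s}\,\tr\big(X^*(\1+tH)X\big)^{1+s}.
\end{equation}
We differentiate at $t=0$ by the rule
$\frac{d}{dt}\tr M_t^c=c\tr M_t^{c-1}M_t'$, valid for a smooth positive family
with fixed support. We have $N_0=1$ and $N_0'=-\frac1\theta\tr\sigma H$. The
trace in Eq.~\eqref{eq:perturb} equals $2^{\phi(s)}$ at $t=0$, and its
derivative there is
\[
(1+s)\tr(X^*X)^sX^*HX=(1+s)\tr(XX^*)^{1+s}H=(1+s)2^{\phi(s)}\tr\mu_AH .
\]
Since $s/\theta=1+s$, the derivative of Eq.~\eqref{eq:perturb} is
$(1+s)2^{\phi(s)}\tr(\mu_A-\sigma)H$. It vanishes because $\sigma$ is a
minimizer, and $H$ was arbitrary.
\end{proof}

For a test $T$ on $R^nA^n$, write
\[
\beta(T):=\max_{\xi\in\mc S(A^n)}\tr(\rho_R^{\ox n}\ox\xi)T .
\]
For nonnegative numbers or operators, $x_n\lesssim y_n$ will mean that
$x_n\le2^{c\sqrt n}y_n$ for all $n\ge1$, with a constant $c$ independent of
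$n$. Finally, set
\[
\lambda_s:=\frac{D(\mu\|\tau)+\phi(s)}{1+s},\qquad
\kappa_s:=s\lambda_s-\phi(s).
\]
With these definitions,
\begin{equation}
\label{eq:exponents}
\kappa_s=\theta D(\mu\|\tau)-\frac{\phi(s)}{1+s},\qquad
\kappa_s+\lambda_s=D(\mu\|\tau).
\end{equation}

\begin{proposition}
\label{prop:tests}
For each $s\ge0$ there are tests $T_n$ on $R^nA^n$ such that
\[
\tr\rho^{\ox n}T_n\gtrsim2^{-n\kappa_s},\qquad
\beta(T_n)\lesssim2^{-n(\kappa_s+\lambda_s)} .
\]
\end{proposition}

\begin{proof}
Write $\mu_n:=\mu^{\ox n}$ and $\tau_n:=\tau^{\ox n}$, and put
\[
a:=-\tr\mu_R\log\rho_R,\qquad b:=-\tr\mu_A\log\sigma,\qquad
h:=-\tr\mu\log\mu ,
\]
so that $D(\mu\|\tau)=a+b-h$. Let $\Pi_R$, $\Pi_A$, $\Lambda$ be the spectral
projections of $\rho_R^{\ox n}$, $\sigma^{\ox n}$, $\mu_n$ onto the eigenvalues
within a factor $2^{C\sqrt n}$ of $2^{-na}$, $2^{-nb}$, $2^{-nh}$,
respectively. Our test is
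\[
T_n:=\Pi\Lambda\Pi,\qquad\text{where }\ \Pi:=\Pi_R\ox\Pi_A .
\]

Measuring $-\log\rho_R$ on each copy of $\mu$ produces i.i.d.\ outcomes with
mean $a$. Likewise $-\log\sigma$ and $-\log\mu$ produce i.i.d.\ outcomes with
means $b$ and $h$. By Chebyshev's inequality we can fix $C$ so that, for all
$n$, each of $\Pi_R,\Pi_A,\Lambda$ has probability at least $5/6$ in the state
$\mu_n$. Then $\tr\Pi\mu_n\ge2/3$. The operator $(\1-\Lambda)\mu_n$ is positive
with trace at most $1/6$, so $\tr\Pi\Lambda\mu_n\ge1/2$. As
$\Lambda\mu_n\lesssim2^{-nh}\Lambda$ and $\Lambda\lesssim2^{nh}\mu_n$, it
follows that
\begin{equation}
\label{eq:overlap}
\tr\Pi\Lambda\gtrsim2^{nh},\qquad\tr\Lambda\lesssim2^{nh}.
\end{equation}

For the first claim, let $Z:=\tau_n^{\theta/2}\mu_n^{(1-\theta)/2}$. Since
$\Pi$ commutes with $\tau_n$ and $\Lambda$ commutes with $\mu_n$, the trace of
$\Lambda\Pi Z$ is the trace of a product of two positive operators:
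\[
\tr\Lambda\Pi Z
=\tr\big[(\Pi\tau_n^{\theta/2})(\mu_n^{(1-\theta)/2}\Lambda)\big]
\gtrsim2^{-\frac n2[\theta(a+b)+(1-\theta)h]}\,\tr\Pi\Lambda .
\]
The Cauchy--Schwarz inequality and Eq.~\eqref{eq:overlap} now give
\[
\tr ZZ^*T_n=\|\Lambda\Pi Z\|_2^2\ge\frac{(\tr\Lambda\Pi Z)^2}{\tr\Lambda}
\gtrsim2^{-n[\theta(a+b)+(1-\theta)h]+nh}=2^{-n\theta D(\mu\|\tau)} .
\]
By Eq.~\eqref{eq:untilt}, $\rho^{\ox n}=2^{n\phi(s)/(1+s)}ZZ^*$. The first
claim thus follows from Eq.~\eqref{eq:exponents}.

For the second claim, let $\xi\in\mc S(A^n)$. We use in turn
$\Pi_R\rho_R^{\ox n}\lesssim2^{-na}\1$ and $\Lambda\lesssim2^{nh}\mu_n$, then
Lemma~\ref{lem:marginal}, and then $\Pi_A\sigma^{\ox n}\lesssim2^{-nb}\1$:
\begin{align*}
\tr(\rho_R^{\ox n}\ox\xi)T_n
&=\tr\big[(\Pi_R\rho_R^{\ox n}\ox\Pi_A\xi\Pi_A)\Lambda\big]\\
&\lesssim2^{n(h-a)}\tr\big[(\1\ox\Pi_A\xi\Pi_A)\mu_n\big]\\
&=2^{n(h-a)}\tr\big[\xi\,\Pi_A\sigma^{\ox n}\Pi_A\big]\\
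&\lesssim2^{-nD(\mu\|\tau)} .
\end{align*}
The constants do not depend on $\xi$, so Eq.~\eqref{eq:exponents} completes the
proof.
\end{proof}

The tests also identify $\lambda_s$ as the slope of $\phi$.

\begin{corollary}
\label{cor:convex}
The function $\phi$ is convex and differentiable on $[0,\infty)$, and
$\phi'(s)=\lambda_s$. At $s=0$ the derivative is taken from the right.
\end{corollary}

\begin{proof}
Fix $s$, and keep $\tau$ and $T_n$ as above. For $t>0$, let $\sigma'$ attain
the minimum defining $I_{1+t}(R:A)_\rho$. Apply Lemma~\ref{lem:holder} to
$\rho^{\ox n}$, $(\rho_R\ox\sigma')^{\ox n}$ and $G=T_n$. Since
$T_n^{1+1/t}\le T_n$, we obtain
\[
(\tr\rho^{\ox n}T_n)^{1+t}\le2^{n\phi(t)}\beta(T_n)^t .
\]
This also holds for $t=0$. Inserting Proposition~\ref{prop:tests} and letting
$n\to\infty$ gives $\phi(t)\ge t\lambda_s-\kappa_s$. Hence, for all $t\ge0$,
\[
\phi(s)+\lambda_s(t-s)\ \le\ \phi(t)\ \le\ g(t):=\log Q_{1+t}(\rho\|\tau),
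\]
where $g(0):=0$, and the three expressions agree at $t=s$. So $\phi$ has a
supporting line at every point, and it is convex. For $s>0$, the function $g$
is smooth and touches this line from above at $s$, so $g'(s)=\lambda_s$. For
$s=0$, fact (F3) gives $g'(0)=D(\rho\|\tau)=\lambda_0$. In both cases $\phi$ is
squeezed between two functions with the same value and derivative at $s$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:one-shot} and~\ref{thm:main}}
\label{subsec:finish}

\begin{proof}[Proof of Theorem~\ref{thm:one-shot}]
Let $m=d^2$ and $A_1=A$. The catalyst consists of $A_2,\dots,A_m$, each in the
state $\sigma$, and two maximally mixed systems $C,L$ of dimension $d$. Let
$\Psi_1,\dots,\Psi_m$ project onto an orthonormal basis of maximally entangled
vectors of $CL$, so that $CL$ is in the state $\frac1m\sum_i\Psi_i$. Let $V_i$
exchange $A_1$ and $A_i$, with $V_1=\1$. The unitary
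$U=\sum_iV_i\ox\Psi_i$ produces $\frac1m\sum_i\eta_i\ox\Psi_i$, in the notation
of Lemma~\ref{lem:convex-split}. Removing $L$ costs $\log d$ qubits and leaves
$\eta\ox\1_C/d$. The purified distance of this state from $\Omega\ox\1_C/d$ is
$P(\eta,\Omega)$, and Lemma~\ref{lem:convex-split} gives the bound.
\end{proof}

In the other direction, every test bounds the error from below.

\begin{lemma}
\label{lem:converse}
For every $k\ge0$ and every test $T$ on $R^nA^n$,
\[
P^{\rm dec}_{R^n:A^n}(\rho^{\ox n},k)\ge
\sqrt{\tr\rho^{\ox n}T}-2^k\sqrt{\beta(T)} .
\]
\end{lemma}

\begin{proof}
Regarding $\rho^{\ox n}$ as a single bipartite state, we may take $n=1$.
Consider a scheme with $\log|L|\le k$, target $\rho_R\ox\omega_K$ and error
$\epsilon$. By (F1), the target has an extension $\zeta_{RKL}$ at purified
distance $\epsilon$ from $U(\rho\ox\gamma)U^*$. Averaging $\zeta$ over
conjugation by the $|L|^2$ Weyl operators on $L$ gives
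$\rho_R\ox\omega_K\ox\1_L/|L|$. One of the terms in this average is $\zeta$
itself, so
\[
\zeta\le4^k\,\rho_R\ox\omega_K\ox\1_L/|L| .
\]
Undo $U$ and trace out $A'$. This turns $\zeta$ into a state
$\tilde\rho_{RA}$ with $P(\rho,\tilde\rho)\le\epsilon$ and
$\tilde\rho\le4^k\rho_R\ox\xi$ for some $\xi\in\mc S(A)$. In particular,
$\tr\tilde\rho T\le4^k\beta(T)$.

Write $\tr\rho T=\sin^2u$ and $\tr\tilde\rho T=\sin^2v$ with
$u,v\in[0,\frac\pi2]$. After the measurement $\{T,\1-T\}$, the two states have
fidelity $\cos(u-v)$. So (F1) gives
$\epsilon\ge|\sin(u-v)|\ge\sin u-\sin v$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $P_n:=P^{\rm dec}_{R^n:A^n}(\rho^{\ox n},nr)$, and for real $x$ put
\[
f_x(s):=sx-\tfrac12\phi(s),\qquad E_u(x):=\sup_{s\ge0}f_x(s).
\]
By Corollary~\ref{cor:convex}, each $f_x$ is concave and differentiable.

\emph{Lower bound.} Let $0<s\le1$, and let $\sigma$ attain the minimum defining
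$I_{1+s}(R:A)_\rho$. Apply Theorem~\ref{thm:one-shot} to $\rho^{\ox n}$ and
$\sigma^{\ox n}$ with $d=\lfloor2^{nr}\rfloor\ge2^{nr-1}$. This gives
\begin{equation}
\label{eq:finite-n}
P_n\le2\cdot2^{-nf_r(s)},
\end{equation}
which holds trivially for $s=0$ as well. Eq.~\eqref{eq:lower} follows, even
with the limit inferior in Eq.~\eqref{eq:def-E}.

\emph{Upper bound.} If $r>\frac12I_\infty$, then $E_u(r)=\infty$ and there is
nothing to prove. Otherwise, choose $x$ with $r<x<\frac12I_\infty$. The concave
function $f_x$ vanishes at $0$ and is negative somewhere, so it attains its
maximum at some $s\ge0$. At this point $f_x'(s)\le0$, with equality if $s>0$.
By Corollary~\ref{cor:convex} this means
\[
\lambda_s\ge2x,\qquad\kappa_s=2sx-\phi(s)=2E_u(x).
\]
Inserting the tests of Proposition~\ref{prop:tests} into
Lemma~\ref{lem:converse}, we get, for some constant $c$,
\[
P_n\ge2^{-nE_u(x)}\big(2^{-c\sqrt n}-2^{-n(x-r)+c\sqrt n}\big).
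\]
Hence $E^{\rm dec}_{R:A}(\rho,r)\le E_u(x)$. The function $E_u$ is convex and
finite on $(-\infty,\frac12I_\infty)$, so it is continuous there. Letting
$x\searrow r$ proves Eq.~\eqref{eq:upper}.

\emph{Equality.} If $r\le R_{\rm critical}$, then $f_r'(1)\le0$. By concavity,
the supremum of $f_r$ is attained in $[0,1]$. The right-hand sides of
Eqs.~\eqref{eq:lower} and~\eqref{eq:upper} are then equal. Since the lower
bound holds for the limit inferior, the limit exists.
\end{proof}

\section{Discussion}
\label{sec:discussion}
Earlier proofs of the upper bound first make the $n$-copy problem commutative
and then invoke a large-deviation theorem. Here the change of measure is made
on one copy, and no commutative reduction is needed. The state and the tilted
state are related by Eq.~\eqref{eq:untilt}, and the operator ordering in that
identity is absorbed by one application of the Cauchy--Schwarz inequality.

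Additivity of the R\'enyi mutual information on tensor powers, proved
in~\cite{HT}, is a by-product. In the proof of Corollary~\ref{cor:convex}, take
$t=s>0$, let $\sigma'$ be an optimal state on $A^j$ for $\rho^{\ox j}$, and let
$n$ run over the multiples of $j$. This gives
$I_{1+s}(R^j:A^j)_{\rho^{\ox j}}\ge jI_{1+s}(R:A)_\rho$, and product states
give the reverse inequality.

We end with two questions that the argument leaves unanswered.
\begin{enumerate}
\item Above the critical rate we recover the bounds of~\cite{LY}, but do not
close the gap between them. Nor do we decide for which states
Eq.~\eqref{eq:upper} remains true at $r=\frac12I_\infty$.
\item Our construction uses a minimizer $\sigma$ and finite variances in the
tilted state, both of which are automatic in finite dimension. Can it be
adapted to give an equally short proof in the setting of~\cite{LQZ}?
\end{enumerate}

\begin{thebibliography}{99}

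\bibitem{HOW}
Horodecki, M., Oppenheim, J., Winter, A.:
Quantum state merging and negative information.
Commun. Math. Phys. {\bf 269}, 107--136 (2007)

\bibitem{ADHW}
Abeyesinghe, A., Devetak, I., Hayden, P., Winter, A.:
The mother of all protocols: restructuring quantum information's family tree.
Proc. R. Soc. A {\bf 465}, 2537--2563 (2009)

\bibitem{MBDRC}
Majenz, C., Berta, M., Dupuis, F., Renner, R., Christandl, M.:
Catalytic decoupling of quantum information.
Phys. Rev. Lett. {\bf 118}, 080503 (2017)

\bibitem{ADJ}
Anshu, A., Devabathini, V.K., Jain, R.:
Quantum communication using coherent rejection sampling.
Phys. Rev. Lett. {\bf 119}, 120506 (2017)

\bibitem{LY}
Li, K., Yao, Y.:
Reliability function of quantum information decoupling via the sandwiched
R\'enyi divergence (2021). arXiv:2111.06343

\bibitem{HT}
Hayashi, M., Tomamichel, M.:
Correlation detection and an operational interpretation of the R\'enyi mutual
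information. J. Math. Phys. {\bf 57}, 102201 (2016)

\bibitem{CGLQ}
Cheng, H.-C., Gao, L., Li, S.-B., Qiu, H.:
Exponential analysis for trace-distance errors in quantum information theory
(2026). arXiv:2611.34468

\bibitem{MO}
Mosonyi, M., Ogawa, T.:
Two approaches to obtain the strong converse exponent of quantum hypothesis
testing for general sequences of quantum states.
IEEE Trans. Inf. Theory {\bf 61}, 6975--6994 (2015)

\bibitem{LQZ}
Lin, Z., Qiu, H., Zhang, X.:
Exact exponents for smoothing the max-relative entropy and quantum information
decoupling in von Neumann algebras (2026). arXiv:2607.07997

\bibitem{BS}
Bjelakovi\'c, I., Siegmund-Schultze, R.:
Quantum Stein's lemma revisited, inequalities for quantum entropies, and a
concavity theorem of Lieb. arXiv:quant-ph/0307170

\bibitem{CHT}
Cheng, H.-C., Hirche, C., Tomamichel, M.:
The exact strong converse exponent for private communication over quantum
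channels (2026). arXiv:2609.38144

\bibitem{CGHHL}
Cheng, H.-C., Gao, L., Hirche, C., Huang, H.-W., Liu, P.-C.:
Sharp estimates of quantum covering problems via a novel trace inequality
(2025). arXiv:2507.07961

\bibitem{SGG}
Shteyner, P., Gangwar, R., Gour, G.:
Exact $\chi^2$ identities for quantum decoupling and convex splitting (2026).
arXiv:2612.23159

\bibitem{Gour}
Gour, G.:
Convex split lemma without inequalities (2025). arXiv:2502.06526

\bibitem{RT}
Regula, B., Tomamichel, M.:
Rethinking quantum smooth entropies: tight one-shot analysis of quantum privacy
amplification (2026). arXiv:2603.04493

\bibitem{Wilde}
Wilde, M.M.:
Convex splitting by binary quantum hypothesis testing (2026). arXiv:2611.25496

\bibitem{Hoeffding}
Hoeffding, W.:
A class of statistics with asymptotically normal distribution.
Ann. Math. Statist. {\bf 19}, 293--325 (1948)

\bibitem{Uhlmann}
Uhlmann, A.:
The ``transition probability'' in the state space of a $^*$-algebra.
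Rep. Math. Phys. {\bf 9}, 273--279 (1976)

\bibitem{FC}
Fuchs, C.A., Caves, C.M.:
Mathematical techniques for quantum communication theory.
Open Syst. Inf. Dyn. {\bf 3}, 345--356 (1995)

\bibitem{MDSFT}
M\"uller-Lennert, M., Dupuis, F., Szehr, O., Fehr, S., Tomamichel, M.:
On quantum R\'enyi entropies: a new generalization and some properties.
J. Math. Phys. {\bf 54}, 122203 (2013)

\bibitem{WWY}
Wilde, M.M., Winter, A., Yang, D.:
Strong converse for the classical capacity of entanglement-breaking and
Hadamard channels via a sandwiched R\'enyi relative entropy.
Commun. Math. Phys. {\bf 331}, 593--622 (2014)

\bibitem{Beigi}
Beigi, S.:
Sandwiched R\'enyi divergence satisfies data processing inequality.
J. Math. Phys. {\bf 54}, 122202 (2013)

\bibitem{FL}
Frank, R.L., Lieb, E.H.:
Monotonicity of a relative R\'enyi entropy.
J. Math. Phys. {\bf 54}, 122201 (2013)

\end{thebibliography}
\end{document}
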